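\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Area}{\operatorname{Area}}

\begin{document}

\title{Transitions in optimal matchings with concave costs\\ in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the exponents $p\in(0,1)$ at which the optimal matching between two sets of $n$ points in $\R^d$, with cost $|x-y|^p$, changes. Let $d\ge2$ be fixed. If the points are independent and have a common density on the unit cube, bounded above and away from zero, we prove that the expected number of these transitions lies between $c_1n$ and $c_2n\log^4n$. In contrast, some configurations in the plane have $n^{\Omega(\log n)}$ transitions. For the upper bound, we describe the cycle along which the matching changes by a random spanning tree, and control the rate of change by winding numbers. For the worst case, we realise parametric shortest path problems by perturbing a unit-distance graph.
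\end{abstract}

\section{Introduction}

\subsection{The model}

Fix $d\ge 2$, and let $\mathbf x=(x_1,\dots,x_n)$ and $\mathbf y=(y_1,\dots,y_n)$ be points of $\R^d$. With a labour market in mind, we call the $x_i$ \emph{workers} and the $y_j$ \emph{jobs}. A \emph{matching} $\pi\in S_n$ gives the job $y_{\pi(i)}$ to the worker $x_i$. Put
\[
C_p(\pi)=\sum_{i=1}^n|x_i-y_{\pi(i)}|^p,\qquad F(p)=\min_{\pi\in S_n}C_p(\pi),
\]
where $|\cdot|$ is the Euclidean norm. Following Buklei \cite{Buklei}, we call $p\in(0,1)$ a \emph{transition} if $F$ is not real analytic at $p$. The number of transitions is denoted by $V_n=V_n(\mathbf x,\mathbf y)$. It counts how often the market is reallocated as the cost of mismatch becomes less concave.

\subsection{Main question}

On the line, Buklei proved that the maximum of $V_n$ is at least of order $n\alpha(n)$, where $\alpha$ is the inverse Ackermann function, and at most $n^{O(\log n)}$. His simulations suggested linear growth. He proposed studying the expected number of transitions for random points, and noted that his methods depend on the ordering of the line.

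We ask how many transitions there are when workers and jobs have several characteristics, that is, when $d\ge2$. A priori, all $n!$ matchings now compete. Independent points also do not give independent costs, since $2n$ points determine all $n^2$ distances.

\subsection{Main results}

For random points, the growth is linear up to a logarithmic factor.

\begin{theorem}\label{thm:random}
Let $d\ge2$ and $M\ge1$. Suppose that the $2n$ points are independent, with a common density $\rho$ on $[0,1]^d$ satisfying $1/M\le\rho\le M$. There are $c_1,c_2>0$, depending only on $d$ and $M$, such that for all sufficiently large $n$,
\[
c_1\,n\;\le\;\E V_n\;\le\;c_2\,n\log^4n .
\]
\end{theorem}

Without randomness, not even a polynomial bound holds.

\begin{theorem}\label{thm:worst}
There is $c_3>0$ such that, for all sufficiently large $n$, some configuration in $\R^2$, and hence in every $\R^d$ with $d\ge 2$, has $V_n\ge n^{c_3\log n}$.
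\end{theorem}

\begin{remark}\label{rmk:extensions}
The upper bound in Theorem \ref{thm:random} does not use $\rho\ge1/M$. If workers and jobs have two different densities on $[0,1]^d$, both at most $M$, the proof gives the weaker bound $\E V_n\le c_2n^{1+1/(2d)}\log^3n$. In the setting of Theorem \ref{thm:random} we also show that $V_n\ge c_1n$ with probability tending to one. By Markov's inequality, $\log V_n/\log n\to1$ in probability there. We do not know whether the logarithmic factor is needed, or whether Theorem \ref{thm:worst} is sharp.
\end{remark}

\begin{remark}
The upper bound is proved as follows. At a transition, jobs are exchanged along a cycle. The rate at which a cycle occurs is proportional to the slope at which two cost curves cross. For cycles made of small steps, this slope is essentially a sum of areas enclosed by planar images of the cycle. An area is an integral of winding numbers, and an integer is at most its square. It is therefore enough to bound second moments of sums along the cycle. Theorem \ref{thm:orthogonality} shows that, up to a factor $2$, these are no larger than if the steps were uncorrelated.
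\end{remark}

\subsection*{Structure of the paper}

Section \ref{sec:literature} discusses earlier work. Section \ref{sec:setup} describes the cycle at a transition. Section \ref{sec:upper} proves the upper bound in Theorem \ref{thm:random}, and Section \ref{sec:lower} proves the two lower bounds.

\section{Literature review}\label{sec:literature}

Transport with concave costs was studied by Gangbo and McCann \cite{GM} in $\R^d$. On the line, McCann \cite{McCann} showed that optimal plans do not cross, and this is the basis of the upper bound in \cite{Buklei}. For economic motivation we refer to Boerma, Tsyvinski, Wang and Zhang \cite{BTWZ}, and for comparative statics with multidimensional types to Boerma, Ottolini and Tsyvinski \cite{BOT}.

For random points, most of the literature concerns the optimal cost at a fixed exponent; see Ajtai, Koml\'os and Tusn\'ady \cite{AKT} and Fournier and Guillin \cite{FG}. Aldous and Percus \cite{AP} studied the response of Euclidean matchings to perturbations numerically, and Angel and Gadhiwala \cite{AG} give simulations of the dependence on the exponent. We know of no earlier polynomial bound on $\E V_n$ for $d\ge2$. General polynomial bounds in smoothed analysis, such as that of Beier, R\"oglin and V\"ocking \cite{BRV}, concern linear objectives with independent coefficients and do not apply here.

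When costs are affine in a parameter, Carstensen \cite{Carstensen} showed that a shortest path can change $n^{\Omega(\log n)}$ times. Gajjar and Radhakrishnan \cite{GR} obtained the same for planar graphs. Theorem \ref{thm:worst} is a geometric realisation of their result. The idea of prescribing the dependence on $p$ by slightly moving the points of a chain comes from \cite{Buklei}.

Several tools in our upper bound have precedents. Lemma \ref{lem:kacrice} is a Kac--Rice formula \cite{AW}. The spanning tree in Lemma \ref{lem:tree} is the one studied by Caracciolo, Sicuro and Sportiello \cite{CSS}. For independent costs, Mordant \cite{Mordant} expressed the density of a dual solution through a sum over trees, and Lemma \ref{lem:representation} is a geometric counterpart of his change of variables. The edge weights that arise are those in the Hessian of semi-discrete transport \cite{KMT}. The computation for a fixed network in Theorem \ref{thm:orthogonality} goes back to Kirchhoff. Kenyon \cite{Kenyon} and Kassel, Kenyon and Wu \cite{KKW} used identities of this kind to study the winding and area of cycles in planar networks. Our networks are not planar and may be very irregular. What we add is that the same cycle has two network descriptions, one for each side of the market, and that together they control it without any regularity of the matching.

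\section{Set-up and tools}\label{sec:setup}

In Sections \ref{sec:setup} and \ref{sec:upper}, $n\ge2$, all points are independent, the workers have density $\rho_1$, and the jobs have density $\rho_2$. Dilations do not change $V_n$. We may therefore place the points in a cube $Q$ of volume $n$ and diameter $D=\sqrt d\,n^{1/d}$. We fix Borel versions of the densities that vanish outside $Q$ and satisfy $\rho_1,\rho_2\le M/n$. The constants in $\lesssim$ and $O(\cdot)$ depend only on $d$ and $M$.

It is convenient to replace the cost $|w|^p$ of a displacement $w=x-y$ by
\[
c_p(w)=\frac{|w|^p-1}{p}=\int_1^{|w|}t^{p-1}\,dt .
\]
This changes neither the optimal matchings nor the transitions. The optimal cost becomes $H(p)=(F(p)-n)/p$. For $w\neq0$, put
\[
\zeta(w)=\nabla c_p(w)=|w|^{p-2}w,\qquad
g_p(w)=\partial_pc_p(w)=\int_1^{|w|}t^{p-1}\log t\,dt,\qquad
\Psi(w)=\frac{w}{|w|^2}.
\]
Since $\nabla g_p(w)=\zeta(w)\log|w|$, writing $\lambda(r)=1+|\log r|$ we have
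\begin{equation}\label{eq:derivatives}
|\nabla g_p(w)|\le\lambda(|w|)\,|w|^{p-1},\qquad |\nabla^2g_p(w)|\lesssim\lambda(|w|)\,|w|^{p-2}.
\end{equation}
Let $\delta$ be the least distance between two of the $2n$ points. A union bound gives $\mathbb P(\delta\le t)\lesssim nt^d$, so
\begin{equation}\label{eq:separation}
\E\log^2\delta\lesssim\log^2n .
\end{equation}

\begin{lemma}\label{lem:twopoints}
Let $0<r=|w|\le r'=|w'|$. Put $\theta=|w-w'|/r'$, and let $\alpha$ be the angle between $w$ and $w'$. For $p\in(0,1)$,
\begin{align}
\langle\Psi(w)-\Psi(w'),\,\zeta(w)-\zeta(w')\rangle&\ge(1-p)\,r^{p-2}\theta^2,\label{eq:monotone}\\
\langle w/r,\,\zeta(w)-\zeta(w')\rangle&\ge\tfrac12\,r^{p-1}\max\{(1-p)\theta^2,\ \sin^2\alpha\}.\label{eq:radial}
\end{align}
In particular, $\zeta$ is injective.
\end{lemma}

\begin{proof}
Put $t=r/r'$, $\tau=t^{1-p}$ and $\beta=1-\cos\alpha$. Then
\[
\theta^2=(1-t)^2+2t\beta,\qquad t\le\tau\le1,\qquad 1-\tau\ge(1-p)(1-t).
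\]
The left side of \eqref{eq:monotone} equals $r^{p-2}[(1-t)(1-\tau)+(t+\tau)\beta]$, which proves \eqref{eq:monotone}. The left side of \eqref{eq:radial} equals $r^{p-1}(1-\tau\cos\alpha)$. Here $1-\tau\cos\alpha=1-\tau+\tau\beta\ge\frac12(1-p)\theta^2$, and also $1-\tau\cos\alpha\ge1-|\cos\alpha|\ge\frac12\sin^2\alpha$.
\end{proof}

\subsection{Ties and their cycles}

We only consider configurations of $2n$ distinct points. For $\pi\ne\pi'$, put
\[
\Delta_p=\sum_{i=1}^n\bigl[c_p(x_i-y_{\pi'(i)})-c_p(x_i-y_{\pi(i)})\bigr],\qquad \sigma=\partial_p\Delta_p .
\]
A worker or job \emph{moves} if it has different partners in $\pi$ and $\pi'$. As $\zeta$ is injective, the gradient of $\Delta_p$ with respect to any point that moves is nowhere zero.

A cycle in the complete bipartite graph of workers and jobs is \emph{balanced} if its two alternating halves have equal cost. A set of points is \emph{generic} if it has no balanced cycle. For fixed $p$, the gradient property shows that almost every configuration is generic.

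\begin{definition}[Tie measure]
A \emph{tie} at $p$ is a configuration together with an unordered pair of distinct matchings that are both optimal at $p$. Let $f$ be the joint density of the points and $\Hm^k$ the $k$-dimensional Hausdorff measure. For a Borel function $G\ge0$ of ties, put
\[
\nu_p(G)=\sum_{\{\pi,\pi'\}}\int_{\{\Delta_p=0\}}G\;\mathbf 1\{\pi,\pi'\text{ are optimal}\}\,\frac{f}{|\nabla\Delta_p|}\,d\Hm^{2nd-1}.
\]
We write $\nu_p(G;A)$ for $\nu_p(G\mathbf 1_A)$.
\end{definition}

By the coarea formula, each term can be computed by \emph{slicing}. Choose a worker $x_i$ that moves, integrate over $x_i$ on $\{\Delta_p=0\}$ against $\rho_1\,d\Hm^{d-1}/|\nabla_{x_i}\Delta_p|$, and take the expectation over the other points. A job that moves can be used in the same way.

\begin{lemma}\label{lem:kacrice}
For $\nu_p$-almost every tie, $\pi$ and $\pi'$ are the only optimal matchings and differ by a single cycle. Almost surely, every tie at every $p\in(0,1)$ has these two properties and has $\sigma\ne0$. Moreover,
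\begin{equation}\label{eq:kacrice}
\E V_n=\int_0^1\nu_p(|\sigma|)\,dp,\qquad
\E\sum_{p\in(0,1)}\bigl[H'(p^-)-H'(p^+)\bigr]=\int_0^1\nu_p(\sigma^2)\,dp .
\end{equation}
\end{lemma}

\begin{proof}
By slicing, for $\nu_p$-almost every tie, deleting any one point that moves leaves a generic set. So every balanced cycle contains all points that move. Let $\Gamma$ be the union of all optimal matchings. By linear programming duality, every cycle of $\Gamma$ is balanced. Hence $\pi$ and $\pi'$ differ by a single cycle $\gamma$.

Any other cycle of $\Gamma$ would contain a path that joins two vertices of $\gamma$ and has no other vertex or edge in $\gamma$. Together with a suitable arc of $\gamma$, this path would form a cycle of $\Gamma$ that misses a vertex of $\gamma$. This is impossible, so there is no third optimal matching.

For fixed $\pi,\pi'$, the set $\{(p,\mathbf x,\mathbf y):\Delta_p=0\}$ is a smooth hypersurface. Apply the area formula to its projection onto $(\mathbf x,\mathbf y)$, and the coarea formula to its projection onto $p$. The two Jacobians have ratio $|\sigma|/|\nabla\Delta_p|$. Summing over pairs of matchings, we obtain
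\[
\E\sum_{p\in(0,1)}\ \sum_{\text{ties at }p}G=\int_0^1\nu_p(G|\sigma|)\,dp
\]
for every Borel $G\ge0$. If $G$ indicates that $\sigma=0$ or that one of the two properties fails, the right side vanishes. This proves the second statement.

Thus, almost surely, $H'$ jumps down by $|\sigma|>0$ at each tie. Where the optimal matching is unique, $H$ is analytic. The choices $G=1$ and $G=|\sigma|$ now give \eqref{eq:kacrice}.
\end{proof}

\begin{definition}[Steps]\label{def:steps}
List the pairs $z=(x,y)\in\R^{2d}$ that form the cycle $\gamma$ of a tie in cyclic order. Two consecutive pairs form a \emph{step} $(z,z')$. It is a \emph{worker step} if $x=x'$, so that a worker changes job, and a \emph{job step} if $y=y'$. With $w=x-y$ and $w'=x'-y'$, the \emph{scale} and the \emph{size} of a step are
\[
r=\min\{|w|,|w'|\},\qquad \theta=\frac{|w-w'|}{\max\{|w|,|w'|\}}\in(0,2].
\]
A step is \emph{small} if $\theta\le1/4$. A cycle is \emph{smooth} if all its steps are small, and \emph{rough} otherwise.
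\end{definition}

We write $\sum_\gamma$ for a sum over all steps. If $\gamma$ is oriented so that worker steps lead from $\pi$ to $\pi'$, then
\begin{equation}\label{eq:slope}
\sigma=\sum_{\text{worker steps}}\bigl[g_p(w')-g_p(w)\bigr].
\end{equation}

\subsection{A spanning tree on the jobs}

We now fix $p$ and the jobs. A \emph{price vector} is a vector $v\in\R^n$ with $v_1=0$, and $dv$ is Lebesgue measure in its other coordinates. The \emph{cell} of job $j$ is the set of $x\in\R^d$ for which $j$ minimises $c_p(x-y_j)-v_j$. The \emph{face} $\Sigma_{jk}(v)$ is the intersection of the cells of $j$ and $k$.

\begin{lemma}\label{lem:tree}
Suppose that $x_1,\dots,x_{n-1},y_1,\dots,y_n$ are generic. There is exactly one choice of a price vector $v$ and pairs $\{j_i,k_i\}$, $1\le i<n$, such that $x_i\in\Sigma_{j_ik_i}(v)$ and the pairs form a spanning tree on $\{1,\dots,n\}$.

The unique cheapest matching of these workers that leaves job $j$ vacant gives each worker the endpoint of its tree edge that is farther from $j$ in the tree. Its cost is $K-v_j$, where $K$ does not depend on $j$.
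\end{lemma}

\begin{proof}
Consider the transport problem in which each worker has mass $1$ and each job has mass $(n-1)/n$. Take an optimal plan and an optimal dual solution $(u,v)$ with $v_1=0$. Then $u_i+v_j\le c_p(x_i-y_j)$, with equality on the support of the plan. By genericity, the pairs with equality form a forest.

A component of the support with $a$ workers and $b$ jobs has $a=b(n-1)/n$, which forces $b=n$. So the support is a tree with $2n-2$ edges. Each worker has degree at least two, since every job has mass less than one. Hence each worker has degree exactly two. This proves existence.

Conversely, take any $v$ and tree as in the statement, and put $u_i=\min_j[c_p(x_i-y_j)-v_j]$. Every matching that leaves $j$ vacant costs at least $\sum_iu_i+\sum_{k\ne j}v_k$. The matching described in the statement attains this value, and by genericity no other does. These optimal costs determine $v$. The pairs with equality form a forest that contains the given tree, so they determine the tree.
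\end{proof}

\begin{definition}[The network of faces]
Given $v$, regard each point $x\in\Sigma_{jk}(v)$ as an \emph{edge} between $j$ and $k$. Traversing it from $j$ to $k$ is the worker step from $(x,y_j)$ to $(x,y_k)$. On the disjoint union of the faces, define the measure
\[
\kappa_v(dx)=\frac{\rho_1(x)}{|\zeta(x-y_j)-\zeta(x-y_k)|}\,\Hm^{d-1}(dx),\qquad x\in\Sigma_{jk}(v),\quad j<k .
\]
Let $Z_v$ be the $\kappa_v^{\otimes(n-1)}$-measure of the tuples of edges that form a spanning tree. Let $\U_v$ be the restriction of $\kappa_v^{\otimes n}$ to the tuples $(e_1,\dots,e_n)$ that form a connected multigraph on $\{1,\dots,n\}$.
\end{definition}

Such a multigraph has exactly one cycle, possibly of length two. Its edges are worker steps, and consecutive ones are joined by job steps, so it is a cycle $\gamma$ as in Definition \ref{def:steps}. The edge $e_n$ lies on $\gamma$ exactly when $e_1,\dots,e_{n-1}$ form a spanning tree.

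\begin{lemma}\label{lem:representation}
We have $\int Z_v\,dv=1$. If $G\ge0$ depends only on the unoriented cycle $\gamma$ in $\R^{2d}$, then
\begin{equation}\label{eq:representation}
\nu_p(G)=\E\int\U_v(G)\,dv,
\end{equation}
where the expectation is over the jobs. In particular, if $h(z,z')=h(z',z)\ge0$, then
\begin{equation}\label{eq:onestep}
\nu_p\Bigl(\sum_{\text{worker steps}}h\Bigr)=n\,\E\int Z_v\Bigl(\int h\,d\kappa_v\Bigr)dv .
\end{equation}
\end{lemma}

\begin{proof}
Fix pairs $\{j_i,k_i\}$, $i<n$, that form a spanning tree, and put
\[
t_i=c_p(x_i-y_{j_i})-c_p(x_i-y_{k_i}).
\]
The equations $v_{j_i}-v_{k_i}=t_i$ define a linear change of variables from $t$ to $v$ with determinant $\pm1$. The given tree is the tree of Lemma \ref{lem:tree} exactly when $x_i\in\Sigma_{j_ik_i}(v)$ for all $i$.

Apply the coarea formula to each map $x_i\mapsto t_i$ and sum over trees. It follows that the prices and edges of Lemma \ref{lem:tree} have joint law
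\[
\mathbf 1\{e_1,\dots,e_{n-1}\text{ form a spanning tree}\}\ \kappa_v(de_1)\cdots\kappa_v(de_{n-1})\,dv .
\]
In particular, $\int Z_v\,dv=1$.

Now add the worker $x_n$. By Lemma \ref{lem:tree}, the best matching that gives it job $j$ costs $K+c_p(x_n-y_j)-v_j$. So there is a tie in which $x_n$ moves between $j$ and $k$ exactly when $x_n\in\Sigma_{jk}(v)$. Its cycle consists of this new edge and the tree path between $j$ and $k$. Slicing with respect to $x_n$ gives
\[
\nu_p(G;\,x_n\text{ moves})=\E\int\U_v(G;\,e_n\in\gamma)\,dv .
\]
The same holds for every other worker. Replace $G$ by $G/\ell$, where $\ell$ is the number of workers on $\gamma$, and sum over the workers to get \eqref{eq:representation}. Finally, by symmetry of the edges,
\[
\U_v\Bigl(\sum_{\text{worker steps}}h\Bigr)=n\,\U_v\bigl(h(e_n);\,e_n\in\gamma\bigr)=nZ_v\int h\,d\kappa_v . \qedhere
\]
\end{proof}

The next estimate is crude. We need it for finiteness, and for exponents very close to $1$.

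\begin{lemma}\label{lem:crude}
For almost every $v$, the measure $\kappa_v$ is finite. Moreover,
\[
\nu_p(|\sigma|)\lesssim n^4(1-p)^{-3/4}.
\]
\end{lemma}

\begin{proof}
We may assume that the prices are distinct. Take $j,k$ with $v_j<v_k$, and put $b=|y_j-y_k|$. The face $\Sigma_{jk}(v)$ lies in the half-space where $r=|x-y_j|$ is less than $r'=|x-y_k|$.

A ray $x=y_j+ru$, with $|u|=1$, meets this half-space in an interval. On that interval, the derivative of $c_p(x-y_j)-c_p(x-y_k)$ in $r$ is the left side of \eqref{eq:radial}, which is positive. So each ray meets the face at most once. In these coordinates, $\kappa_v$ is $\rho_1r^{d-1}\,du$ divided by that derivative.

Let $\psi$ be the angle between $u$ and $y_k-y_j$. Then $\theta=b/r'$ and, by the sine rule, $\sin\alpha=\theta\sin\psi$. For $x\in Q$, inequality \eqref{eq:radial} bounds the derivative below by
\[
\tfrac12\,r^{p-1}(b/D)^2(1-p)^{3/4}(\sin\psi)^{1/2}.
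\]
Since $(\sin\psi)^{-1/2}$ is integrable on the unit sphere, $\kappa_v$ is finite.

Next, $|g_p(w')-g_p(w)|\le b\,r^{p-1}(|\log r|+\log D)$, and $r^{d-1}(|\log r|+\log D)\lesssim n$. Together with $\rho_1\le M/n$, this gives
\[
\int|g_p(w')-g_p(w)|\,d\kappa_v\lesssim(1-p)^{-3/4}D^2\sum_{j<k}|y_j-y_k|^{-1}.
\]
Now use \eqref{eq:slope} and \eqref{eq:onestep}, with $D^2\lesssim n$ and $\E|y_j-y_k|^{-1}\lesssim1$.
\end{proof}

\subsection{Sums along the cycle}

The following inequality is the main tool of the paper. The Cauchy--Schwarz inequality would give the length of the cycle in place of the factor $2$.

\begin{theorem}\label{thm:orthogonality}
Let $\omega$ be a bounded Borel function of steps with $\omega(z',z)=-\omega(z,z')$. For every $p\in(0,1)$,
\[
\nu_p\Bigl(\Bigl(\sum_\gamma\omega\Bigr)^2\Bigr)\le2\,\nu_p\Bigl(\sum_\gamma\omega^2\Bigr).
\]
\end{theorem}

\begin{proof}
Write $S(\omega)$ for the sum of $\omega$ over the worker steps of $\gamma$. We first prove that
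\begin{equation}\label{eq:oneside}
\nu_p\bigl(S(\omega)^2\bigr)\le\nu_p\bigl(S(\omega^2)\bigr).
\end{equation}
By \eqref{eq:representation}, it suffices to prove this with $\U_v$ in place of $\nu_p$. We may assume that $\kappa_v$ is finite and $Z_v>0$.

Choose a spanning tree with law proportional to $\kappa_v^{\otimes(n-1)}$. Let $\phi(j)$ be the expected sum of $\omega$ along the tree path from $1$ to $j$. For an edge $e$ oriented from $j$ to $k$, put $d\phi(e)=\phi(k)-\phi(j)$. Adding $e$ to the tree closes a cycle, and the expected sum of $\omega$ around it is $\omega(e)-d\phi(e)$.

Let $\eta$ be any bounded antisymmetric function of oriented edges. By symmetry of the edges,
\[
\U_v\bigl(S(\eta)S(\omega)\bigr)=n\,\U_v\bigl(\eta(e_n)S(\omega);\,e_n\in\gamma\bigr)=nZ_v\int\eta\,(\omega-d\phi)\,d\kappa_v .
\]
Here $e_n$ is oriented along $\gamma$, and none of the products depends on the choice of orientation. Since $S(d\phi)=0$, the choice $\eta=d\phi$ shows that $d\phi$ is orthogonal to $\omega-d\phi$ in $L^2(\kappa_v)$. The choice $\eta=\omega$ then gives
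\[
\U_v\bigl(S(\omega)^2\bigr)=nZ_v\int\bigl(\omega^2-(d\phi)^2\bigr)\,d\kappa_v\le nZ_v\int\omega^2\,d\kappa_v=\U_v\bigl(S(\omega^2)\bigr).
\]
This proves \eqref{eq:oneside}.

The definition of $\nu_p$ treats workers and jobs alike. Fixing the workers instead of the jobs, we obtain \eqref{eq:oneside} for the job steps. The theorem follows from $(a+b)^2\le2a^2+2b^2$.
\end{proof}

\section{Proof of the upper bound}\label{sec:upper}

By Lemma \ref{lem:kacrice}, we must bound $\nu_p(|\sigma|)$. We first estimate the squared sizes of the steps, and then treat smooth and rough cycles separately. Throughout, $R$ ranges over $\{2^m:m\in\mathbb Z\}$. We put
\[
q(t)=t^2\log(4/t),\qquad q(0)=0,
\]
which is increasing on $[0,2]$.

\subsection{The sizes of the steps}

\begin{lemma}\label{lem:energy}
For any distinct jobs in $Q$, almost every $v$, and every $R\le D$,
\[
\int\theta^2\,\mathbf 1\{R\le r<2R\}\,d\kappa_v\lesssim\frac{R^{-p}\min\{1,R^d\}}{1-p}.
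\]
\end{lemma}

\begin{proof}
Only points of $Q$ within distance $2R$ of a job contribute. They can be covered by $O(n\min\{1,R^{-d}\})$ balls of radius $R/4$. Fix one of these balls, $B$, with centre $x_0$. Choose a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $B$, vanishes for $|x-x_0|\ge R/2$, and satisfies $|\nabla\chi|\lesssim1/R$.

Discard the jobs with $|y_j-x_0|<3R/4$. Let $L_j$ and $\Sigma'_{jk}$ be the cells and faces of the remaining jobs, with the same prices. An edge located in $B$ with $r\ge R$ joins two remaining jobs $j,k$, and it belongs to $\Sigma'_{jk}$.

Write $\Psi_j=\Psi(x-y_j)$ and $\zeta_j=\zeta(x-y_j)$. Near the support of $\chi$, each cell is a finite intersection of smooth domains. The outer normal of $L_j$ on $\Sigma'_{jk}$ is $(\zeta_j-\zeta_k)/|\zeta_j-\zeta_k|$. For almost every $v$, the points where three jobs tie form an $\Hm^{d-1}$-null set, by Fubini's theorem in the price of the third job. The divergence theorem therefore gives
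\[
\sum_{j<k}\int_{\Sigma'_{jk}}\chi\,\frac{\langle\Psi_j-\Psi_k,\zeta_j-\zeta_k\rangle}{|\zeta_j-\zeta_k|}\,d\Hm^{d-1}
=\sum_j\int_{L_j}\operatorname{div}(\chi\Psi_j)\,dx\lesssim R^{d-2}.
\]
The last bound holds because $|x-y_j|\ge R/4$ on the support of $\chi$, and the cells overlap only in null sets.

By \eqref{eq:monotone}, all integrands on the left are nonnegative. On the edges we are counting, the numerator is at least $(1-p)(2R)^{p-2}\theta^2$. Since $\rho_1\le M/n$, the ball $B$ contributes at most a constant times $R^{d-p}/(n(1-p))$. Summing over the balls proves the lemma.
\end{proof}

\begin{lemma}\label{lem:stepsums}
For every $p\in(0,1)$,
\[
\nu_p(\gamma\text{ is rough})\lesssim\frac{n\log n}{1-p},\qquad
\nu_p\Bigl(\sum_\gamma\lambda(r)\,r^p\,q(\theta)\Bigr)\lesssim\frac{n\log^3n}{1-p}.
\]
\end{lemma}

\begin{proof}
A rough cycle has $\sum_\gamma\theta^2\ge1/16$. So both bounds reduce to sums over steps, and by symmetry it suffices to treat worker steps. The first bound follows from \eqref{eq:onestep} and Lemma \ref{lem:energy}, because
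\[
\sum_{R\le D}R^{-p}\min\{1,R^d\}\lesssim\log n .
\]

For the second, let $\delta_{\mathbf y}\ge\delta$ be the least distance between two jobs. Every worker step has $q(\theta)\le\theta^2\log(4D/\delta_{\mathbf y})$, and the logarithm depends only on the jobs. By \eqref{eq:onestep} and Lemma \ref{lem:energy}, worker steps contribute at most a constant times
\[
\frac{n}{1-p}\cdot\E\log\frac{4D}{\delta_{\mathbf y}}\cdot\sum_{R\le D}\lambda(R)\min\{1,R^d\}.
\]
The expectation is $O(\log n)$ by \eqref{eq:separation}, and the sum is $O(\log^2n)$.
\end{proof}

\subsection{Smooth cycles}

Let $\Phi$ be a Borel map from $\R^{2d}$ to the closed unit disc of $\R^2$. Join the images of consecutive points of $\gamma$ by straight segments, and let $\Area_\Phi(\gamma)$ be the signed area of the resulting closed polygon.

\begin{lemma}\label{lem:area}
For every such $\Phi$,
\[
\nu_p\bigl(|\Area_\Phi(\gamma)|;\,\gamma\text{ is smooth}\bigr)\lesssim\nu_p\Bigl(\sum_{\text{small steps}}q\bigl(|\Phi(z')-\Phi(z)|\bigr)\Bigr).
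\]
\end{lemma}

\begin{proof}
Take $\xi$ in the unit disc. For a small step $(z,z')$, let $2\pi\omega_\xi(z,z')\in(-\pi,\pi)$ be the signed angle that the segment from $\Phi(z)$ to $\Phi(z')$ subtends at $\xi$. Put $\omega_\xi=0$ if the step is not small, or if the segment contains $\xi$. Then $\omega_\xi$ is bounded and antisymmetric.

If $\gamma$ is smooth and $\xi$ is not on the polygon, then $\sum_\gamma\omega_\xi$ is the winding number of the polygon around $\xi$. It is an integer, and its integral over the disc is the signed area. Hence
\[
|\Area_\Phi(\gamma)|\le\int\Bigl(\sum_\gamma\omega_\xi\Bigr)^2d\xi .
\]
By Tonelli's theorem and Theorem \ref{thm:orthogonality}, the left side of the lemma is at most $2\nu_p\bigl(\sum_\gamma\int\omega_\xi^2\,d\xi\bigr)$. For a segment of length $t$ we have $|\omega_\xi|\lesssim\min\{1,t/|\xi-\Phi(z)|\}$, and so $\int\omega_\xi^2\,d\xi\lesssim q(t)$.
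\end{proof}

\begin{lemma}\label{lem:decomposition}
For each $p$ and $R$ there is a family $\mathcal F_R$ of $2d$ maps from $\R^{2d}$ to the unit disc with the following properties. Each map has Lipschitz constant $O(1/R)$ and vanishes unless $R/8\le|x-y|\le8R$. Every smooth cycle satisfies
\[
|\sigma|\lesssim\sum_R\lambda(R)R^p\sum_{\Phi\in\mathcal F_R}|\Area_\Phi(\gamma)|+\sum_\gamma\lambda(r)\,r^p\theta^2 .
\]
\end{lemma}

\begin{proof}
Choose a smooth function $\varphi$, supported in $[1/2,2]$, with $\sum_R\varphi(t/R)=1$ for $t>0$. Choose a smooth function $\tilde\varphi$, supported in $[1/8,8]$, that equals $1$ on $[1/4,4]$. Write $y^{(k)}$ for the $k$-th coordinate of $y$. For $z=(x,y)$ and $w=x-y$, put
\[
a_{R,k}(z)=-\frac{\varphi(|w|/R)\,\partial_kg_p(w)}{\lambda(R)R^{p-1}},
\]
\[
A_{R,k}(z)=a_{R,k}(z)\,e^{-iy^{(k)}/R},\qquad
B_{R,k}(z)=\tilde\varphi(|w|/R)\,e^{iy^{(k)}/R}.
\]
By \eqref{eq:derivatives}, these functions are $O(1)$ and have Lipschitz constants $O(1/R)$. Let $\mathcal F_R$ consist of the maps
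\[
(\operatorname{Re}A_{R,k},\operatorname{Im}B_{R,k})\quad\text{and}\quad(\operatorname{Im}A_{R,k},\operatorname{Re}B_{R,k}),\qquad 1\le k\le d,
\]
divided by a constant so that they take values in the unit disc.

For a small step, all points of the segment from $w$ to $w'$ have norm between $3r/4$ and $4r/3$. Apply Taylor's formula in \eqref{eq:slope}, using \eqref{eq:derivatives}. Job steps have $y'=y$ and can be included at no cost, so
\[
\sigma=-\sum_\gamma\langle\nabla g_p(w),y'-y\rangle+O\Bigl(\sum_\gamma\lambda(r)r^p\theta^2\Bigr).
\]
If the step is small and $a_{R,k}(z)\ne0$, then $r$ is comparable to $R$, and the factor $\tilde\varphi$ equals $1$ at both $z$ and $z'$. Therefore
\begin{align*}
\operatorname{Im}\bigl[A_{R,k}(z)\bigl(B_{R,k}(z')-B_{R,k}(z)\bigr)\bigr]
&=a_{R,k}(z)\sin\frac{(y'-y)^{(k)}}{R}\\
&=a_{R,k}(z)\,\frac{(y'-y)^{(k)}}{R}+O(\theta^2).
\end{align*}
Multiplying by $\lambda(R)R^p$ and summing, we obtain
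\[
\sigma=\sum_{R,k}\lambda(R)R^p\sum_\gamma\operatorname{Im}\bigl[A_{R,k}(z)\bigl(B_{R,k}(z')-B_{R,k}(z)\bigr)\bigr]+O\Bigl(\sum_\gamma\lambda(r)r^p\theta^2\Bigr).
\]

Up to the normalising constant, each inner sum splits into two sums of the form below, with $\Phi=(\Phi_1,\Phi_2)\in\mathcal F_R$. By the trapezoid formula for the area of a polygon,
\[
\sum_\gamma\Phi_1(z)\bigl(\Phi_2(z')-\Phi_2(z)\bigr)=\Area_\Phi(\gamma)-\frac12\sum_\gamma\bigl(\Phi_1(z')-\Phi_1(z)\bigr)\bigl(\Phi_2(z')-\Phi_2(z)\bigr).
\]
Finally, every small step and every $\Phi\in\mathcal F_R$ satisfy
\begin{equation}\label{eq:increment}
|\Phi(z')-\Phi(z)|\lesssim\theta\,\mathbf 1\{R/16\le r\le8R\}.
\end{equation}
So the products of increments are absorbed in the error term.
\end{proof}

\begin{lemma}\label{lem:smooth}
For every $p\in(0,1)$,
\[
\nu_p(|\sigma|;\,\gamma\text{ is smooth})\lesssim \frac{n\log^3n}{1-p}.
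\]
\end{lemma}

\begin{proof}
Combine Lemmas \ref{lem:area} and \ref{lem:decomposition}. By \eqref{eq:increment}, each small step contributes for only $O(1)$ values of $R$, all comparable to $r$, and it has $q(|\Phi(z')-\Phi(z)|)\lesssim q(\theta)$. Since also $\theta^2\lesssim q(\theta)$, we get
\[
\nu_p(|\sigma|;\,\gamma\text{ is smooth})\lesssim\nu_p\Bigl(\sum_\gamma\lambda(r)r^pq(\theta)\Bigr).
\]
Now apply Lemma \ref{lem:stepsums}.
\end{proof}

\subsection{Rough cycles and the final count}

Lemma \ref{lem:stepsums} bounds the total mass of the rough cycles. Their slopes are controlled by the sum of the jumps of $H'$.

\begin{lemma}\label{lem:jumps}
We have $\displaystyle\int_0^1\nu_p(\sigma^2)\,dp\lesssim\bigl(n+\E F(1)\bigr)\log^3n$.
\end{lemma}

\begin{proof}
A nonzero finite sum of real exponentials has finitely many real zeros, so $H$ has finitely many analytic pieces. The sum of the downward jumps of $H'$ therefore equals
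\[
H'(0^+)-H'(1^-)+\int_0^1H''(p)\,dp,
\]
where $H''$ is taken between the transitions.

Since $g_p\ge0$, we have $H'(1^-)\ge0$. Since $g_0(w)=\frac12\log^2|w|$, we have $H'(0^+)\le n(\log^2D+\log^2\delta)$. Next,
\[
\partial_pg_p(w)=\int_1^{|w|}t^{p-1}\log^2t\,dt\le|w|^p\log^3D,
\]
so $H''(p)\le F(p)\log^3D$. Finally, $F(p)\le n+F(1)$ because $t^p\le1+t$. Take expectations, and use \eqref{eq:separation} and \eqref{eq:kacrice}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:random} and Remark \ref{rmk:extensions}]
Put $p_*=1-n^{-16}$, and split the integral for $\E V_n$ in \eqref{eq:kacrice}. By Lemma \ref{lem:crude}, the interval $(p_*,1)$ contributes $O(1)$. By Lemma \ref{lem:smooth}, smooth cycles contribute $O(n\log^4n)$ on $(0,p_*)$. For rough cycles, the Cauchy--Schwarz inequality and Lemmas \ref{lem:stepsums} and \ref{lem:jumps} give
\[
\int_0^{p_*}\nu_p(|\sigma|;\,\gamma\text{ is rough})\,dp\lesssim\bigl(n\log^2n\bigr)^{1/2}\Bigl(\bigl(n+\E F(1)\bigr)\log^3n\Bigr)^{1/2}.
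\]

For any probability measure on $[0,1]^d$ with $d\ge2$, its expected $1$-Wasserstein distance from the empirical measure of $n$ independent samples is $O(n^{-1/d}\log n)$ \cite[Theorem 1]{FG}. If $\rho_1=\rho_2$, the triangle inequality gives $\E F(1)\lesssim n\log n$ at our scale. Rough cycles then contribute $O(n\log^3n)$, and so $\E V_n\lesssim n\log^4n$.

For different densities, the trivial bound $F(1)\le nD$ gives $\E V_n\lesssim n^{1+1/(2d)}\log^3n$.
\end{proof}

\section{Proofs of the lower bounds}\label{sec:lower}

\subsection{Random points}

We keep the cube $Q$ of volume $n$, and assume $1/(Mn)\le\rho_1=\rho_2\le M/n$ on $Q$. The transitions will come from small isolated clusters.

\begin{lemma}\label{lem:cluster}
There is $\eta\in(0,1/4)$ with the following property. Suppose that two workers and two jobs form a set of diameter at most $\eta$, at distance at least $1$ from all other points. Then for $p\in[1/4,3/4]$, every optimal matching pairs these four points among themselves.
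\end{lemma}

\begin{proof}
Otherwise a worker and a job of the cluster are both matched outside it, at distances $a,b\ge1$. Match them to each other, and match their former partners to each other. The two new pairs cost at most $\eta^p+(a+b+\eta)^p\le2\eta^p+(a+b)^p$.

The function $a^p+b^p-(a+b)^p$ increases in both $a$ and $b$, so it is at least $2-2^{3/4}$. Hence the exchange lowers the cost whenever $2\eta^{1/4}<2-2^{3/4}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:random}]
On a line, place workers at $0$ and $5$ and jobs at $4$ and $9$. The two matchings cost $2\cdot4^p$ and $1+9^p$. The second is strictly cheaper at $p=1/4$, and the first at $p=3/4$. Shrink this configuration to diameter $\eta/2$. Both strict inequalities, and the bound $\eta$ on the diameter, persist if each point moves within a sufficiently small ball of fixed radius.

Choose $\lfloor n^{1/d}/3\rfloor^d$ disjoint cubes of side $3$ in $Q$, and put a copy of the four balls at the centre of each. Call a cube \emph{good} if it contains exactly four points, one of the correct type in each ball. For large $n$, the probability that a given cube is good is bounded below by a positive constant. Moving one point changes the number of good cubes by at most two. By the bounded differences inequality, for a suitable $c_1>0$ there are at least $2c_1n$ good cubes with probability tending to one.

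By Lemma \ref{lem:cluster} and continuity, each good cube produces a tie in $(1/4,3/4)$ whose cycle lies in that cube. By Lemma \ref{lem:kacrice}, almost surely these ties are transitions and occur at distinct exponents. Thus $V_n\ge2c_1n$ with probability tending to one, and $\E V_n\ge c_1n$ for large $n$.
\end{proof}

\subsection{The worst case}

The construction has three steps. We first pass from shortest paths to perfect matchings in a planar graph of bounded degree. We then draw a subdivision of this graph with links of unit length. Finally, we perturb the lengths so that the second-order change in cost reproduces the weights of the graph.

\begin{theorem}[Gajjar and Radhakrishnan {\cite[Theorem 1]{GR}}]\label{thm:GR}
For all sufficiently large $N$ there is a planar directed acyclic graph on $N$ vertices, with two vertices $s,t$ and arc weights affine in a real parameter, such that the weight of the shortest path from $s$ to $t$ has $N^{\Omega(\log N)}$ linear pieces.
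\end{theorem}

\begin{lemma}\label{lem:planar}
For all sufficiently large $N$ there is a planar bipartite graph $\Gamma$, with $O(N)$ vertices and maximum degree at most three, that has the following property. Its edges carry weights $a_e+(p-1)b_e$ with $b_e\ge0$, and the minimum weight of a perfect matching has $N^{\Omega(\log N)}$ linear pieces on $(1/4,3/4)$.
\end{lemma}

\begin{proof}
Take the graph of Theorem \ref{thm:GR}. Replace each vertex of degree $k$ by a directed cycle with $\max\{3,k\}$ arcs of weight zero, attaching the old arcs to distinct vertices in their planar order. Choose $s'$ and $t'$ on the cycles that replace $s$ and $t$. The shortest path weight is unchanged, all degrees are at most three, and the new cycles are the only directed cycles.

Split each vertex $u$ into $u^-$ and $u^+$, joined by an edge of weight zero. Replace each arc from $u_1$ to $u_2$ by the edge $u_1^+u_2^-$ with the same weight. At a vertex of degree at most three the incoming arcs are consecutive, so this preserves planarity. Delete $(s')^-$ and $(t')^+$.

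Perfect matchings of the resulting graph correspond to a path from $s'$ to $t'$ together with vertex-disjoint directed cycles that avoid it. Their minimum weight is therefore the shortest path weight.

An affine change of parameter moves all breakpoints into $(1/4,3/4)$. Adding the same multiple of $p-1$ to every edge makes all $b_e$ nonnegative. It does not affect the breakpoints, since all perfect matchings have equally many edges.
\end{proof}

\begin{lemma}\label{lem:drawing}
There is a set of $O(N^2)$ points in the plane, with mutual distances at least $1$, in which the pairs at distance exactly $1$ form a subdivision of $\Gamma$. Each edge of $\Gamma$ becomes a path with an odd number of links, at least seven consecutive ones being collinear.
\end{lemma}

\begin{proof}
A planar graph with $O(N)$ vertices and maximum degree at most four can be drawn without crossings in a square grid of area $O(N^2)$, with vertices at grid points and edges along grid paths \cite{Valiant,TT}. Dilate such a drawing of $\Gamma$ by $20$, and take all its integer points. Two of them are at distance $1$ exactly when they are consecutive on a path.

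Each path has an even number of links and begins with a straight stretch. After a rigid motion, this stretch runs from $(0,0)$ to $(20,0)$. Replace the point $(4,0)$ by the two points $(7/2,\sqrt3/2)$ and $(9/2,\sqrt3/2)$. This turns two unit links into three, and creates no other distance at most $1$. The stretch from $(6,0)$ to $(19,0)$ remains straight.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}]
Choose $N$ of order $\sqrt n$ so that Lemma \ref{lem:drawing} uses at most $2n$ points. The subdivision is bipartite, and we declare its two classes to be the workers and the jobs. Add isolated unit links far away to reach exactly $n$ of each.

Number the links along each path. A perfect matching of the subdivision uses, on each path, either exactly the odd links or exactly the even links. The paths of the first kind form a perfect matching $P$ of $\Gamma$, and this is a bijection. Write $\pi_P$ for the matching of the points that corresponds to $P$.

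Each $\pi_P$ costs exactly $n$ for every $p$. Every other matching uses a distance greater than $1$. Its cost therefore exceeds $n$ by an amount that is bounded below on $[1/4,3/4]$.

On the path of an edge $e$, take six consecutive collinear links, the first of them odd. Slide their five interior points along the line so that the six lengths become
\[
1+\eps\sqrt{b_e},\qquad 1,\qquad 1-\eps\sqrt{b_e},\qquad 1,\qquad 1+\tfrac12\eps^2a_e,\qquad 1-\tfrac12\eps^2a_e .
\]
This is possible for small $\eps>0$, since the lengths sum to $6$. The alternating sum of their $p$-th powers is $p\eps^2\bigl(a_e+(p-1)b_e\bigr)+o(\eps^2)$. Hence, as $\eps\to0$, uniformly on $[1/4,3/4]$,
\begin{equation}\label{eq:expansion}
C_p(\pi_P)=K_\eps(p)+p\,\eps^2\sum_{e\in P}\bigl(a_e+(p-1)b_e\bigr)+o(\eps^2),
\end{equation}
where $K_\eps$ does not depend on $P$. For small $\eps$, no matching other than the $\pi_P$ can be optimal on this interval.

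Choose $p_1<\dots<p_m$ in the interiors of the successive linear pieces from Lemma \ref{lem:planar}. No perfect matching of $\Gamma$ is optimal at both $p_i$ and $p_{i+1}$. By \eqref{eq:expansion}, for small $\eps$ the same is true of the matchings of the points.

If $F$ were analytic on $[p_i,p_{i+1}]$, it would agree with some $C_p(\pi)$ at infinitely many points, and hence on the whole interval. So each of these intervals contains a transition. Taking every other interval, we obtain
\[
V_n\ge\lfloor m/2\rfloor=N^{\Omega(\log N)}=n^{\Omega(\log n)}. \qedhere
\]
\end{proof}

\end{document}
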